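# Exact Pairwise Ranking Has No Information–Computation Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider ranking $n$ parties exactly from $m$ rounds of noisy comparisons, when the matrix of winning probabilities is known up to the hidden ranking. We assume only that the matrix is strongly stochastically transitive (SST) with non-vanishing entries. For every $\varepsilon>0$ we give a polynomial-time algorithm whose error probability with $(1+\varepsilon)m$ rounds is at most a constant times that of the MAP estimator with $m$ rounds. The bound is non-asymptotic and holds for every such matrix, with no smoothness or spacing condition. The computational and information theoretic thresholds therefore agree on every instance, including the leading constant. The main tool is a schedule that runs $T$ refinement steps on independent data while losing only a factor $\sqrt T$ in signal.

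## 1 Introduction

He (2021) studies the following form of pairwise ranking. A known matrix $M$ gives the probability that the $i$-th strongest party beats the $j$-th strongest. The parties are shuffled uniformly, and in each of $m$ rounds each pair is compared with probability $p$. The goal is to recover the whole ranking.

That paper gives two kinds of sufficient condition. Write $M_i$ for the $i$-th row. The condition for the MAP estimator is $\min_i\|M_i-M_{i+1}\|_2^2\gtrsim \log n/(mp)$, but computing MAP is a quadratic assignment problem. The condition for counting wins is $\min_i\|M_i-M_{i+1}\|_1^2\gtrsim n\log n/(mp)$, which can require $n$ times as many rounds. This suggests a question about individual instances: *is there any SST matrix on which an efficient algorithm needs noticeably more rounds than MAP?*

One might expect so. Two adjacent parties may differ only against a few opponents, and those opponents can be identified only by solving the same problem for them. Moreover, SST matrices can hide planted-clique structure (Shah et al., 2019).

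We show that the answer is no. Let $t_i$ be the Bhattacharyya distance between the data distributions under the true ranking and under the ranking that exchanges ranks $i$ and $i+1$. We prove
$$c\min\Big\{1,\sum_i e^{-(1+\varepsilon)t_i}\Big\}\le \text{error of MAP}\le\text{error of our algorithm}\le C\sum_i e^{-(1-\varepsilon)t_i}.$$
The constants depend only on $\varepsilon$ and a lower bound on the entries. The last inequality is the main contribution, and the first shows that it is sharp.

**Organization:** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the two bounds and proves the lower one. Section 5 constructs and analyzes the algorithm. Two elementary lemmas are proved in the supplement.

## 2 Related Work

Shah and Wainwright (2018) showed that counting wins is minimax optimal, up to constants, among matrices with a given gap between row sums. He (2021) revisited that constant and studied the Bayes formulation used here. We rely on no result of either paper.

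The closest sharp result is that of Chen et al. (2022). They attain the exact error exponent in polynomial time for the Bradley–Terry–Luce model with roughly evenly spaced skills. They allow unknown skills and vanishing probabilities, which we do not. We need no parametric form and allow arbitrary spacing. For noisy sorting, where every comparison has a fixed advantage, Braverman and Mossel (2008) compute the maximum likelihood order in polynomial time, and Mao et al. (2018) give a multistage method. Ma et al. (2021) study exact recovery of a permutation acting on one side of a monotone matrix.

For unknown SST matrices, Mao et al. (2020), Liu and Moitra (2020), Pilliat et al. (2024) and Graf et al. (2024) refine a ranking repeatedly by comparing rows on selected columns. Their guarantees concern matrix losses and lose logarithmic or polynomial factors. We borrow Poissonization, nonnegative column weights and iterative refinement from this line of work. To our knowledge, no efficient algorithm was known to reach the instance-wise threshold for general SST matrices.

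Several other ideas are also borrowed. Following a rough estimate by local likelihood tests is standard for block models (Abbe and Sandon, 2015). Our test statistics are e-values (Vovk and Wang, 2021). Lemma 6 is a form of the competitive minimax test of Feder and Merhav (2002). Our use of random colors is reminiscent of color coding (Alon et al., 1995).

## 3 Problem Formulations

### 3.1 Model Specification

Fix $\gamma\in(0,1/2)$ and $n\ge2$.

**Assumption.** The matrix $M\in[\gamma,1-\gamma]^{n\times n}$ satisfies $M_{i,j}+M_{j,i}=1$ and $M_{i,j}\ge M_{i+1,j}$.

It follows that $M_{i,i}=1/2$ and $M_{i,j}\le M_{i,j+1}$. The class contains the non-vanishing models $M_{i,j}=F(w_i-w_j)$ of He (2021).

Party $a$ has rank $\pi^*(a)$, where $\pi^*$ is a uniform permutation. Independently for each round and each unordered pair $\{a,b\}$, a game takes place with probability $p>0$, and $a$ wins it with probability $M_{\pi^*(a),\pi^*(b)}$. The outcome for $a$ is recorded as $1$, $-1$, or $0$ if there is no game. The estimator knows $M$ and $p$.

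Let $P^*_m$ be the least possible value of $\mathbf P(\hat\pi\ne\pi^*)$ from $m$ rounds. It is attained by MAP. Along a sequence of instances, exact ranking is *achievable* if $P_m^*\to0$, and *computationally achievable* if a polynomial-time algorithm has vanishing error. Arithmetic, elementary functions and random draws count as unit operations.

In all proofs we name each party by its true rank. The algorithm never uses these names.

### 3.2 Preliminaries

Norms are Euclidean from now on. The positive constants $c,C$ depend only on $\gamma$ and $\varepsilon$, and may change between lines. Put
$$\theta_{i,l}=\arcsin\sqrt{M_{i,l}}-\frac\pi4,\qquad u_{i,l}=\theta_{i,l}-\theta_{i+1,l}\ge0,\qquad h(u)=-\log(1-p+p\cos u).$$
The matrix $\theta$ is skew-symmetric and has the same monotonicity as $M$. In particular, $u_{i,i}=u_{i,i+1}=\theta_{i,i+1}$.

Let $Q_\theta$ be the law of one outcome for a pair with angle $\theta$. The affinity $\operatorname{Aff}(P,P')=\sum\sqrt{PP'}$ is multiplicative over independent observations, and
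$$\operatorname{Aff}(Q_\theta,Q_{\theta'})=e^{-h(\theta-\theta')}.$$
The function $h$ is even and $h(0)=0$. It is convex on $(-\pi/2,\pi/2)$, since $h''(u)=p(p+(1-p)\cos u)/(1-p+p\cos u)^2$. For the angle differences that occur, $cpu^2\le h(u)\le Cpu^2$.

**Definition 1 (Swap exponents).** For $1\le i<n$, let
$$t_i=m\Big(h(2\theta_{i,i+1})+2\sum_{l\ne i,i+1}h(u_{i,l})\Big),\qquad \Lambda(s)=\sum_{i=1}^{n-1}e^{-st_i},\qquad\Lambda=\Lambda(1).$$

Thus $e^{-t_i}$ is the affinity between the true law of the data and the law with $i$ and $i+1$ exchanged. We have
$$mp\|M_i-M_{i+1}\|^2\le t_i\le Cmp\|M_i-M_{i+1}\|^2.\tag{1}$$
The first inequality holds because $h(u)\ge\frac p2\sin^2u$, and two probabilities whose angles differ by $u$ differ by at most $|\sin u|$.

## 4 Fundamental Limits of Ranking

Fix $\varepsilon\in(0,1)$. The results below hold for all $n,m,p$ and $M$.

### 4.1 Information Theoretic Lower Bound

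**Theorem 1 (Impossibility).** $P_m^*\ge c\min\{1,\Lambda(1+\varepsilon)\}$.

*Proof.* Let $n_k=\#\{i:k-1\le t_i<k\}$. Since $\sum_ke^{-\varepsilon k/2}<\infty$, some $k\ge1$ satisfies
$$n_ke^{-(1+\varepsilon/2)k}\ge c\Lambda(1+\varepsilon).\tag{2}$$
If $k$ is below a constant $k_0$, the two-point bound $P_m^*\ge e^{-2t_i}/4$ suffices. So assume $k\ge k_0$.

Keep the more common parity among these $n_k$ indices, so that the pairs $\{i,i+1\}$ are disjoint. Let $t_{i,j}$ be the contribution of the columns $j,j+1$ to $t_i$. Retain each index with probability $1/(2k)$, and then delete each $i$ for which the sum of $t_{i,j}$ over the other retained $j$ exceeds $1$. By Markov's inequality, a retained index survives with probability at least $1/2$. Hence there is a set $J$ with
$$|J|\ge \frac{n_k}{8k},\qquad \sum_{j\in J\setminus\{i\}}t_{i,j}\le1\quad(i\in J).$$

For $i\in J$, write the log-likelihood ratio of swap $i$ against the truth as $X_i+Y_i$. Here $Y_i$ comes from the games of $\{i,i+1\}$ against the other pairs of $J$, and $X_i$ from its remaining games. The $X_i$ are mutually independent, and jointly independent of all the $Y_j$. Since $\mathbb Ee^{Y_i/2}\ge e^{-1}$ and $\mathbb Ee^{Y_i}=1$, the Paley–Zygmund inequality gives $\mathbf P(Y_i>-4)\ge1/(4e^2)$.

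Write $\mathbb Ee^{X_i/2}=e^{-t}$, where $k-2\le t\le k$, and let $d\tilde{\mathbf P}=e^{t+X_i/2}d\mathbf P$. Exchanging $i$ and $i+1$ shows that $X_i$ is symmetric under $\tilde{\mathbf P}$. It is also a sum of independent bounded terms. A term with angle difference $u$ has variance of order $pu^2$, so the total variance is of order $t$. For large $k_0$, the Berry–Esseen theorem gives $\tilde{\mathbf P}(4<X_i\le4+\sqrt t)\ge c$. Therefore $\mathbf P(X_i>4)\ge ce^{-k-\sqrt k/2}$.

By independence and (2), some $X_i$ exceeds $4$ with probability at least $c\min\{1,\Lambda(1+\varepsilon)\}$. For the first such $i$, we have $Y_i>-4$ with conditional probability at least $1/(4e^2)$. That swap is then strictly more likely than the truth, and MAP fails. ∎

### 4.2 Computational Upper Bound

**Theorem 2 (Computational achievability).** There is a randomized algorithm using at most $C(m+n)n^4$ operations such that, for every $\pi^*$,
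$$\mathbf P(\hat\pi\ne\pi^*)\le C\Lambda(1-\varepsilon).$$

Since $t_i$ is proportional to $m$, applying both theorems with $\varepsilon/3$ answers our question.

**Corollary 2.1 (No gap).** A polynomial-time algorithm given $\lceil(1+\varepsilon)m\rceil$ rounds has error at most $CP_m^*$. In particular, whenever exact ranking is achievable from $m$ rounds, it is computationally achievable from $\lceil(1+\varepsilon)m\rceil$ rounds.

**Discussion:** By (1), exact ranking is computationally achievable whenever
$$\min_i\|M_i-M_{i+1}\|^2\ge(1+\varepsilon)\frac{\log n}{mp}.$$
This removes the factor $n$ from the corresponding condition for the moment method in He (2021). If all $t_i$ equal $(\tau+o(1))\log n$, both thresholds lie at $\tau=1$. In general the smallest gap alone does not locate the threshold. For example, boundedly many $t_i$ may diverge arbitrarily slowly, and the theorems cover this case too.

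## 5 Efficient Algorithm

The algorithm spends a small fraction of the rounds to place every party within a constant distance of its rank. It then uses the other rounds to select the parties one at a time, with the optimal exponent.

The first task is the difficult one. Halving the uncertainty in the ranks takes a constant signal-to-noise ratio. Near the threshold, doing so $\log n$ times on separate rounds would cost a fixed multiple of the whole budget, whereas we can spend only an $\varepsilon$ fraction. We therefore divide the parties into $k$ colors and locate one color at a time, using the previous color as opponents. This loses a factor $k$ in signal but provides $k^2$ independent sets of games.

### 5.1 Tests and Refinement

A *sample of intensity $\lambda$* is an $n\times n$ matrix $W$ of independent variables $W_{a,x}\sim\operatorname{Poisson}(\lambda M_{a,x})$. It has *strength $\alpha$* if $\lambda\|M_i-M_{i+1}\|^2\ge\alpha t_i$ for all $i$. Thinning splits a sample into independent samples and divides its intensity and strength among them. Section 5.3 extracts a sample from the data.

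A permutation $\sigma$ is *$\Delta$-accurate* if $|\sigma(x)-x|\le\Delta$ for all $x$. A *window* is an interval of ranks $I=[i,j]$ with $i<j$. Its length is $j-i$, and its vector is $v=M_i-M_j\ge0$.

**Definition 2 (Test).** A test for $I=[i,j]$ with gain $g$ is a positive statistic $S_I(a,b)$, computed from rows $a$ and $b$ of a sample, such that
$$\mathbb E S_I(a,b)\le1\ \text{ if }a>b,\qquad \mathbb E[1/S_I(a,b)]\le e^{-g}\ \text{ if }a\le i<j\le b.$$

Put $e_w(a,b)=\exp(\langle w,W_a-W_b\rangle-2\lambda\|w\|^2)$.

**Lemma 3.** Suppose $w\in[0,1]^n$, $K\ge1$, $\langle w,v\rangle\ge V$ and $\|w\|^2\le KV$. Then $e_{w/(8K)}$ is a test with gain $\lambda V/(16K)$.

*Proof.* Since $e^y-1\le y+y^2$ for $|y|\le1$, every $w\in[0,1]^n$ satisfies
$$\mathbb Ee_w(a,b)\le e^{\lambda\langle w,M_a-M_b\rangle},\qquad \mathbb E[1/e_w(a,b)]\le e^{-\lambda\langle w,M_a-M_b\rangle+4\lambda\|w\|^2}.$$
Apply this to $w/(8K)$ and use the monotonicity of $M$. ∎

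For $f\in[0,1]^n$ and an integer $d\ge1$, the *$d$-envelope of $f$ along $\sigma$* is $w_x=\max\{f_l:|l-\sigma(x)|\le d\}$. It satisfies
$$\|w\|^2\le3d\|f\|^2,\qquad w_x\ge f_x\ \text{ whenever }|\sigma(x)-x|\le d.\tag{3}$$

The *$\ell$-grid* consists of the windows $[1+r\ell,1+(r+1)\ell]$ contained in $[1,n]$. Given integers $\ell\le\Delta$, a $\Delta$-accurate $\sigma$ and a test for each grid window, the procedure $\operatorname{Refine}(\sigma,\Delta,\ell)$ works as follows.

1. If $|\sigma(a)-\sigma(b)|>2\Delta$, decide the order of $a,b$ by $\sigma$.
2. Otherwise, put $a$ ahead if $\sum_IS_I(a,b)>\sum_IS_I(b,a)$. The sums run over the grid windows inside $[\min(\sigma(a),\sigma(b))-\Delta,\ \max(\sigma(a),\sigma(b))+\Delta]$.
3. Return the permutation $\sigma'$ that sorts the parties by their numbers of lost decisions.

All ties are broken by $\sigma$.

**Lemma 4.** Let the tests have gains $g_I$.

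(a) The output $\sigma'$ is $4\ell$-accurate except with probability $32\Delta^3\sum_Ie^{-g_I/2}$.

(b) For each $x$, the value $\sigma'(x)$ depends only on the decisions among parties within $12\Delta$ of $x$, and
$$\mathbf P\big(|\sigma'(x)-x|>7(\ell-1)\big)\le272(\Delta/\ell)^3\max_Ie^{-g_I/2}.$$
This remains true if any of the other pairs are decided by $\sigma$ instead.

The proof is in Supplement A.

### 5.2 Localization

**Lemma 5 (Contraction).** Suppose $\Lambda\le1$. Let $L$ be an integer above an absolute constant, and let $D=2^L$. From a $D$-accurate $\sigma$ and an independent sample of strength $L^{-1/10}$, one can compute a permutation that is $D^{0.9}$-accurate except with probability $\Lambda/D$.

*Proof.* Constants in this proof are absolute, and we use freely that $L$ is large. Let $\lambda$ be the intensity of the sample, and set
$$H=DL^3,\quad R=D^{1/4},\quad T=\lfloor L/8\rfloor,\quad k=\lceil\sqrt L\rceil,\quad d_r=2^{-r}D\quad(0\le r\le T).$$
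Thus $d_r\ge D^{7/8}$. Iteration $r\in\{1,\dots,T\}$ will use a coarse grid of length $d_rL^2$ and a fine grid of length $d_r/8$. We consider only windows of these $2T$ grids. All have length $\ell\ge D^{4/5}$.

**Step 1: signal and failure budget.** Let $\bar t_I$ be the average of the $\ell$ exponents $t_i$ inside $I$. The vector $v$ of $I$ is a sum of nonnegative row differences, so
$$\lambda\|v\|^2\ge L^{-1/10}\ell\,\bar t_I.\tag{4}$$
By Jensen's inequality, $\ell\sum_Ie^{-\bar t_I}\le\Lambda\le1$ on each grid. In particular $\bar t_I\ge\log\ell\ge L/2$.

Put $\eta_I=\exp(-L^{1/4}\bar t_I)$. Summing over all the grids gives
$$D^4\sum_I\eta_I\le 2TD^4e^{-(L^{1/4}-1)L/2}\Lambda\le\Lambda/D.\tag{5}$$
We may therefore charge a failure probability of $D^4\eta_I$ to each window.

We will twice use the following Chernoff bound. A sum of independent $[0,R^2/\lambda]$-valued variables with mean at least $\mu$ falls below $\mu/2$ with probability at most $\exp(-\lambda\mu/(8R^2))$. By (4), this is at most $\eta_I$ whenever $\mu\ge\|v\|^2/(36k)$.

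Split the sample into $2T$ *thin* samples of intensity $\lambda/L$ and $25$ *thick* samples of intensity $\lambda/50$, and discard the remainder.

**Step 2: three types of window.** Cut the ranks into consecutive blocks of size $H$, the last possibly shorter. For a window with vector $v$, put $\mu_B=\sum_{l\in B}v_l^2$. A block is *light* if $\lambda\mu_B\le R^2$. Any other block is *flat* if $\max_{l\in B}v_l^2\le\mu_B/R$, and *peaked* otherwise. Give the window a type whose blocks carry at least $\|v\|^2/3$. Types depend only on known quantities.

We claim that a flat or peaked window has a test, using only $\sigma$ and a thin sample, with gain at least
$$\lambda\|v\|^2/D^{7/8}.\tag{6}$$

*Flat windows.* Put $\bar v_B=H^{-1}\sum_{l\in B}v_l$. Let $w_x$ be the largest $\bar v_B$ over the flat blocks within distance $D$ of $\sigma(x)$, or $0$ if there is none. With $V=H\sum_{B\text{ flat}}\bar v_B^2$, we have $\langle w,v\rangle\ge V$ and $\|w\|^2\le3V$. Flatness gives $\sum_{l\in B}v_l\ge\sqrt{R\mu_B}$, so $V\ge R\|v\|^2/(3H)$. Lemma 3 gives gain $\lambda R\|v\|^2/(144HL)$, which implies (6).

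*Peaked windows.* Keep the peaked blocks of one index parity, chosen to carry at least $\|v\|^2/6$. Let $l_B$ maximize $v$ on $B$. The sets $\mathcal C_B=\{x:|\sigma(x)-l_B|\le D\}$ are disjoint and have size at most $3D$, and $\mathcal C_B$ contains party $l_B$. Use
$$S_I=\prod_B\frac1{|\mathcal C_B|}\sum_{x\in\mathcal C_B}e_{v_{l_B}\mathbf 1_x/8}.$$
The factors are independent. Keeping only the term $x=l_B$ shows that factor $B$ has gain at least $\lambda v_{l_B}^2/(16L)-\log(3D)$. Since $\lambda v_{l_B}^2>R$, this is at least $\lambda v_{l_B}^2/(32L)$. The total gain is at least $\lambda\|v\|^2/(192RL)$, which implies (6).

**Step 3: the color schedule.** Color the blocks independently and uniformly from $[k]$. For a light window and a color $\chi$, let $f^\chi$ be $v$ restricted to the light blocks of color $\chi$. By the Chernoff bound, at a cost of $k\eta_I$ per window, we may assume
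$$\|f^\chi\|^2\ge\frac{\|v\|^2}{6k}\quad\text{for all }\chi.\tag{7}$$

Say that party $x$ *carries* $\chi$ if $\sigma(x)$ is within $2H$ of a block of color $\chi$. Each party carries at most five colors. Every party whose true rank is within $H$ of such a block carries $\chi$.

Choose colors $\chi_0,\dots,\chi_T$ so that the ordered pairs $(\chi_{r-1},\chi_r)$ are distinct. An Euler tour of the complete directed graph with loops on $[k]$ provides them, since $k^2\ge T$.

Iteration $r$ may read the thick entry $(a,x)$ only if $a$ carries $\chi_r$ and $x$ carries $\chi_{r-1}$. Each entry is eligible in at most $25$ iterations, and we assign a different thick copy of it to each. This assignment depends only on $\sigma$ and the colors. Each iteration also receives two thin samples. Hence **each iteration reads data independent of all earlier iterations**.

**Step 4: the iteration.** We construct permutations $\sigma_r$ such that every light window satisfies
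$$\sum_l(f_l^{\chi_r})^2\,\mathbf 1\{|\sigma_r(l)-l|\le d_r\}\ge\frac{\|f^{\chi_r}\|^2}{12}.\tag{8}$$
This holds for $\sigma_0=\sigma$. Condition on the past, and suppose it holds for $r-1$.

For a light window, take the $d_{r-1}$-envelope of $f^{\chi_{r-1}}$ along $\sigma_{r-1}$, and set it to zero on parties that do not carry $\chi_{r-1}$. By (3) and (8), Lemma 3 applies with $V=\|f^{\chi_{r-1}}\|^2/12$ and $K=36d_{r-1}$. By (4) and (7), its gain on a fresh sample of intensity $\lambda'\le\lambda$ is
$$g_I\ge c\,\frac{\lambda'\|v\|^2}{kd_r}\ge c\,\frac{\lambda'}{\lambda}\,\frac{\ell}{d_r}\,L^{-3/5}\,\bar t_I.\tag{9}$$
By (6), flat and peaked windows attain this gain from a thin sample, whatever the value of $\lambda'\le\lambda$.

*Coarse pass.* Compute $\tau_r=\operatorname{Refine}(\sigma,H,d_rL^2)$ from the first thin sample. By (9), all gains are at least $cL^{2/5}\bar t_I$. By Lemma 4(a), at a cost of $32H^3\eta_I$ per window of this grid, $\tau_r$ is $\Delta_r$-accurate with $\Delta_r=4d_rL^2$. Condition on such a $\tau_r$.

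*Fine pass.* Compute $\sigma_r=\operatorname{Refine}(\tau_r,\Delta_r,d_r/8)$, but decide a pair by $\tau_r$ unless both parties carry $\chi_r$. Light windows use the thick entries, and they read only eligible ones. The other windows use the second thin sample. By (9) and $\bar t_I\ge L/2$, all gains are at least $cL^{2/5}$.

Let $l$ lie in a block of color $\chi_r$. Since $12\Delta_r\le H$, all parties within $12\Delta_r$ of $l$ carry $\chi_r$. Lemma 4(b) gives
$$\mathbf P(|\sigma_r(l)-l|>d_r)\le CL^6e^{-cL^{2/5}}\le\tfrac12.$$

The contribution of a block to the left side of (8) lies in $[0,R^2/\lambda]$ and depends only on rows within $H$ of that block. Blocks whose indices agree modulo $3$ therefore contribute independently. One residue class carries a third of $\|f^{\chi_r}\|^2$, so its mean contribution is at least $\|f^{\chi_r}\|^2/6\ge\|v\|^2/(36k)$. The Chernoff bound proves (8) at a cost of $\eta_I$ per window.

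Finally, return $\tau_T$, whose accuracy is $4d_TL^2\le8D^{7/8}L^2\le D^{0.9}$. Each window has been charged at most $(k+32H^3+T)\eta_I\le D^4\eta_I$, so (5) completes the proof. ∎

### 5.3 Exact Selection

Even after localization, the few opponents that separate two parties may be misplaced. The next two lemmas show that this does not reduce the exponent.

**Lemma 6.** Let $y\mapsto y^s$ be an involution of a finite set, and write $P^s(y)=P(y^s)$. Let $(P_\omega)_{\omega\in\Omega}$ be strictly positive laws on this set, with
$$\operatorname{Aff}(P_\omega,P^s_{\omega'})\le e^{-(z_\omega+z_{\omega'})/2}\quad\text{for all }\omega,\omega'.$$
Put $G=\sum_\omega e^{z_\omega}P_\omega$ and $Z=\sqrt{G^s/G}$. Then $\mathbb E_\omega Z\le|\Omega|e^{-z_\omega}$ for every $\omega$.

*Proof.* Use $G\ge e^{z_\omega}P_\omega$ and $\sqrt{G^s}\le\sum_{\omega'}e^{z_{\omega'}/2}\sqrt{P^s_{\omega'}}$. This gives $\mathbb E_\omega Z\le\sum_{\omega'}e^{(z_{\omega'}-z_\omega)/2}\operatorname{Aff}(P_\omega,P^s_{\omega'})$. ∎

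**Lemma 7.** For all $j,j'>i$ and all $l,l'$,
$$h(\theta_{i,l}-\theta_{j',l'})+h(\theta_{i,l'}-\theta_{j,l})\ge h(u_{i,l})+h(u_{i,l'}),\tag{10}$$
$$h(\theta_{i,j}+\theta_{i,j'})\ge h(u_{i,j})+h(u_{i,j'})+h(2\theta_{i,i+1})-2h(\theta_{i,i+1}).\tag{11}$$

The proof is in Supplement B.

*Proof of Theorem 2.* Let $\delta=\varepsilon/3$. We may assume $\Lambda\le c_0$ for a small constant $c_0\le1$ chosen last, since otherwise the bound is trivial. Then every $t_i\ge\log(1/c_0)$.

**Step 1: obtaining a sample.** Telescoping gives $\sum_i\|M_i-M_{i+1}\|^2\le\sum_{i,l}(M_{i,l}-M_{i+1,l})\le n$. By (1) and Jensen's inequality, $\Lambda\ge(n-1)e^{-C_1m}$ for some $C_1=C_1(\gamma)$.

Reserve the first $\lfloor\delta m\rfloor$ rounds. For each pair, read an independent $\operatorname{Poisson}(\kappa m)$ number of them, where $\kappa$ is defined by $(e\kappa/\delta)^\delta=e^{-2C_1}$. The probability that some pair runs out of reserved rounds is at most
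$$(n-1)^2(e\kappa/\delta)^{\delta m}\le\Lambda^2\le\Lambda.$$
We count this as failure, and analyze the process with an unlimited independent reserve.

The win counts of all ordered pairs are then independent Poisson variables. After simulating the diagonal, they form a sample of intensity $\kappa mp$. By (1), it splits into two samples of some constant strength $\alpha>0$. The other $m_1\ge(1-\delta)m$ rounds are untouched.

**Step 2: constant accuracy.** Start from any permutation and $L=\lceil\log_2n\rceil$. While $L\ge L_1$, apply Lemma 5 to a new part of the first sample and replace $L$ by $\lceil0.9L\rceil$. The values of $L$ decrease geometrically, so the total strength used is at most $CL_1^{-1/10}$. This is at most $\alpha$ for a suitable constant $L_1$. Except with probability $\sum_L\Lambda2^{-L}\le\Lambda$, we obtain a $D_0$-accurate $\sigma$, where $D_0=2^{L_1}$. Condition on it.

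From the second sample compute $\sigma'=\operatorname{Refine}(\sigma,D_0,1)$, using Lemma 3 with the $D_0$-envelope of each window vector. The gains are at least $\alpha t_i/(48D_0)$. By Lemma 4(b),
$$\mathbf P(\sigma'(x)\ne x)\le q,\qquad\text{where }q\to0\text{ as }c_0\to0.\tag{12}$$
These events are independent as $x$ ranges over any residue class modulo $\rho=24D_0+1$.

**Step 3: selection.** Choose the parties of ranks $1,2,\dots$ in turn. The contenders for rank $i$ are the unchosen parties $a$ with $\sigma(a)\le i+D_0$. If the earlier choices were right, the contenders are $i$ and some members of
$$\mathcal J=\{i+1,\dots,i+2D_0\}\cap[n].$$

For this $i$ we define below a statistic with $Z(a,b)=1/Z(b,a)$, which does not depend on the earlier choices. We choose the contender $a$ that has $Z(a,b)<1$ against every other contender $b$, or any unchosen party if there is none. With $t=(m_1/m)t_i$, we will prove
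$$\mathbb EZ(i,j)\le2D_0e^{-(1-2\delta)t}\qquad(j\in\mathcal J).\tag{13}$$

Put
$$\beta_l=2m_1h(u_{i,l}),\qquad \beta_x^*=\max\{\beta_l:|l-\sigma(x)|\le D_0\},\qquad z_j=\beta_j+m_1\big(h(2\theta_{i,i+1})-2h(\theta_{i,i+1})\big).$$
Since $h(2u)\ge2h(u)$, we have $\sum_l\beta_l\le2t$. The definitions then give
$$z_j+\sum_{x\ne i,j}\beta_x=t,\qquad\beta_x\le\beta^*_x,\qquad\sum_x\beta_x^*\le6D_0t.\tag{14}$$

Call an opponent $x$ *major* if $\beta_x^*>\beta_0:=6D_0\log(6D_0^2)/\delta$, and *minor* otherwise. Let
$$Z(a,b)=Z_0\prod_{x\ne a,b}Z_x,$$
where the factors use the last $m_1$ rounds as follows. We evaluate their expectations at $(a,b)=(i,j)$, conditionally on $\sigma'$.

*The direct games.* Apply Lemma 6 to the outcomes of $a$ against $b$, with sign change as the involution. Use the laws $Q_{\theta_{i,j'}}^{\otimes m_1}$ and the numbers $z_{j'}$, for $j'\in\mathcal J$. Inequality (11) is the required hypothesis. The resulting factor satisfies $\mathbb EZ_0\le2D_0e^{-z_j}$.

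*A major opponent.* Apply Lemma 6 to the outcomes of $a$ and of $b$ against $x$, with the involution that exchanges the two. Use the laws $Q_{\theta_{i,l}}^{\otimes m_1}\otimes Q_{\theta_{j',l}}^{\otimes m_1}$ and the numbers $\beta_l$, for $j'\in\mathcal J$ and $|l-\sigma(x)|\le D_0$. Inequality (10) is the hypothesis, so $\mathbb EZ_x\le6D_0^2e^{-\beta_x}$. By (14), there are at most $6D_0t/\beta_0$ major opponents. The product of their factors $6D_0^2$ is therefore at most $e^{\delta t}$.

*A minor opponent.* Let $l=\sigma'(x)$ if $|\sigma'(x)-\sigma(x)|\le D_0$, and $l=\sigma(x)$ otherwise. Put $\varphi=\sqrt{Q_{\theta_{i,l}}/Q_{\theta_{i+1,l}}}$. Let $Z_x$ be the product over rounds of $\varphi(A_{b,x})/\varphi(A_{a,x})$, where $A_{a,x}$ is the outcome of $a$ against $x$. Since $\varphi(1)\ge\varphi(-1)$, the mean $\mathbb E_\theta\varphi$ is nondecreasing in $\theta$. If $\sigma'(x)=x$, then $l=x$ and
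$$\mathbb EZ_x\le\big(\mathbb E_{\theta_{i+1,x}}\varphi\cdot\mathbb E_{\theta_{i,x}}\varphi^{-1}\big)^{m_1}=e^{-\beta_x}.$$
In every case, with $\xi,\xi'$ independent copies of $\log\varphi$ under $Q_{\theta_{i,x}}$,
$$\mathbb EZ_x\le\big(\mathbb E_{\theta_{i,x}}\varphi\cdot\mathbb E_{\theta_{i,x}}\varphi^{-1}\big)^{m_1}=\big(\mathbb E\cosh(\xi-\xi')\big)^{m_1}\le e^{C\beta_l}.$$
Here we used that $|\xi|\le Cu_{i,l}$ and $\mathbf P(\xi\ne0)\le p$. Together these give
$$\mathbb EZ_x\le\exp\big(-\beta_x+C\beta_x^*\mathbf 1\{\sigma'(x)\ne x\}\big).$$

The factors use disjoint games, so (14) yields
$$\mathbb E[Z(i,j)\mid\sigma']\le2D_0e^{-(1-\delta)t}\exp\Big(C\sum_{x\text{ minor}}\beta_x^*\mathbf 1\{\sigma'(x)\ne x\}\Big).$$
By (12) and Hölder's inequality over the $\rho$ residue classes, the last exponential has mean at most
$$\prod_{x\text{ minor}}\big(1+q(e^{C\rho\beta_x^*}-1)\big)^{1/\rho}\le\exp\big(6CD_0\,q\,e^{C\rho\beta_0}\,t\big).$$
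None of $C,D_0,\rho,\beta_0$ depends on $c_0$. For small $c_0$ this bound is at most $e^{\delta t}$, which proves (13).

By Markov's inequality and a union bound over $i$ and $j$, the total error is at most
$$2\Lambda+4D_0^2\sum_ie^{-(1-2\delta)(1-\delta)t_i}\le C\Lambda(1-\varepsilon).$$

There are $O(\log n)$ calls to Refine. Each evaluates at most $n$ tests on at most $n^2$ pairs, at cost $O(n)$ per evaluation. Sampling and selection take at most $Cmn^3$ operations. This gives the stated running time. ∎

## 6 Future Work

The constant $C$ in Theorem 2 is very large, so the result identifies the limit without giving a practical method. It would be useful to know whether a simple iteration that reuses all the data has the same guarantee.

Our proof uses non-vanishing probabilities to control the variance contributed by misplaced opponents, and we leave open whether this assumption can be removed. We also do not know whether Corollary 2.1 holds with $\varepsilon=0$.

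## 7 Conclusion

For every known non-vanishing SST matrix, a polynomial-time algorithm matches the exact ranking error of MAP up to a constant, using an arbitrarily small fraction of extra rounds. The factor $n$ between the guarantees for counting and for MAP is a limitation of counting and not of efficient computation.

## Supplementary Materials

### A Proof of Lemma 4

Decisions made by rule 1 are correct, and they include all pairs with $|a-b|>4\Delta$. Call $a<b$ a *far* pair if $b-a\ge2\ell-1$. Then $[a,b]$ contains a grid window $I$.

If rule 2 is used for this pair, $I$ is one of the at most $4\Delta/\ell$ windows in the sums. By the Markov and Cauchy–Schwarz inequalities, the decision is wrong with probability at most
$$\mathbb E\sqrt{\frac{\sum_{I'}S_{I'}(b,a)}{S_I(a,b)}}\le2\sqrt{\Delta/\ell}\;e^{-g_I/2}.\tag{15}$$

Let $y(a)$ be one plus the number of decisions lost by $a$, and let $N_a$ count the wrong far decisions involving $a$. Then
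$$|y(a)-a|\le\min\{4\Delta,\ 2(\ell-1)+N_a\}.$$
The output can invert $a$ and $b$ only if $|a-b|\le|y(a)-a|+|y(b)-b|$. The displacement of a party is at most the larger of its numbers of inversions on the two sides.

(a) At most $16\Delta^2$ pairs with $b-a\le4\Delta$ contain a given window. By (15), all far decisions are correct except with the stated probability. Every displacement is then at most $4(\ell-1)$.

(b) Only parties within $8\Delta$ of $x$ can be inverted with $x$. Their scores depend only on decisions among parties within $12\Delta$ of $x$. This also holds when other pairs are decided by $\sigma$.

Let $q'$ be the maximum of the right side of (15) over $I$, and call $a$ *noisy* if $N_a\ge\ell$. Each party within $8\Delta$ of $x$ is noisy with probability at most $8\Delta q'/\ell$. Hence, except with probability
$$\frac{8\Delta q'}{\ell}\Big(1+\frac{16\Delta}{\ell}\Big)\le136(\Delta/\ell)^2q',$$
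the party $x$ is not noisy and fewer than $\ell$ other parties within $8\Delta$ of it are noisy. A party that is not noisy has score error at most $3(\ell-1)$. Thus $x$ has at most $6(\ell-1)+(\ell-1)$ inversions on each side. ∎

### B Proof of Lemma 7

For (10), assume $l\ge l'$ by symmetry. Write
$$\xi=\theta_{i,l},\quad \zeta=\theta_{i+1,l},\quad \xi'=\theta_{i,l'},\quad \zeta'=\theta_{i+1,l'}.$$
Then $\xi\ge\zeta\ge\zeta'$ and $\xi\ge\xi'\ge\zeta'$. The right side of (10) is $h(\xi-\zeta)+h(\xi'-\zeta')$, and the first term on the left is at least $h(\xi-\zeta')$.

If $\zeta\ge\xi'$, then $\xi-\zeta'\ge(\xi-\zeta)+(\xi'-\zeta')$. The claim follows because $h$ is increasing and superadditive on nonnegative arguments.

If $\zeta<\xi'$, the second term on the left is at least $h(\xi'-\zeta)$. The pairs $(\xi-\zeta',\ \xi'-\zeta)$ and $(\xi-\zeta,\ \xi'-\zeta')$ have the same sum, and $\xi-\zeta'$ is the largest of the four numbers. The claim follows by convexity.

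For (11), convexity shows that $h(y+y')-h(y)-h(y')$ is nondecreasing in each of $y,y'\ge0$. Since $\theta_{i,j},\theta_{i,j'}\ge\theta_{i,i+1}\ge0$,
$$h(\theta_{i,j}+\theta_{i,j'})\ge h(\theta_{i,j})+h(\theta_{i,j'})+h(2\theta_{i,i+1})-2h(\theta_{i,i+1}).$$
Finally, $\theta_{i+1,j}\ge0$ for $j>i$, so $\theta_{i,j}\ge u_{i,j}\ge0$, and likewise for $j'$. ∎
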